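# Sharing Pattern Submodels under Arbitrary Missingness: Minimax Regret for Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

When covariates are Gaussian, one covariance matrix and one coefficient vector generate a linear submodel for every missingness pattern. If missingness depends on unobserved values, these shared parameters need not be identifiable, and the Bayes predictor cannot be learned at any uniform rate. We show that the risk of the sharing model built from the true covariance can still be attained. Consider $n$ samples of $d\ge 8$ Gaussian covariates, with at most $s\in[1,d]$ missing values per sample on average, a linear outcome of bounded variance, and an arbitrary unknown missingness mechanism. The minimax regret against this sharing model is

$$\min\{1,\ (ds/n)^{2/3},\ d^2/n\}$$

up to logarithmic factors. The upper bound needs no complete cases and no bound on the condition number or the number of patterns. It also holds for nonlinear sub-Gaussian outcomes. It rests on a structural result: whatever the mechanism, the observed data determine a Gaussian covariance up to a low-rank change and a small relative error. Our estimator is not computationally efficient.

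## 1 Introduction

A predictor that will be used on incomplete records must handle every pattern of missing values. Fitting one submodel per pattern requires no model of why values are missing (Fletcher Mercaldo and Blume, 2020). However, it takes about $d$ samples per pattern, and $s$ missing values among $d$ variables can form $\binom ds$ patterns (Ayme et al., 2022).

Stempfle, Panahi and Johansson (2022) proposed that submodels share their coefficients. Their analysis treats Gaussian covariates, a linear outcome and an *arbitrary* mask. In that setting they derive a sharing model whose pattern-specific corrections all come from one covariance matrix. They aim to combine the efficiency of one model with tolerance of informative missingness, but their guarantees are asymptotic.

Two obstacles arise when the mask is arbitrary. First, the sharing model need not be Bayes-optimal, and no method can approach the Bayes risk uniformly (Proposition 1). Second, its parameters cannot be recovered. Erasing on the order of $\sqrt d$ entries per sample already prevents any nontrivial estimate of the regression coefficients (Diakonikolas et al., 2025). This leaves the question of how much data it takes to *predict* as well as the sharing model.

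We answer this question up to logarithmic factors, for Gaussian covariates and outcomes of bounded scale.

- Two Gaussians that can produce the same incomplete data have covariances within $O(s\log(ed/s))$ of each other in a relative nuclear norm (Theorem 1).
- One estimator, which knows nothing about the mechanism, has regret $\tilde O(\min\{(ds/n)^{2/3},d^2/n\})$ when $s\ge1$ (Theorem 2). Thus about $ds$ samples suffice, although the model has about $d^2$ parameters.
- No estimator does better in the worst case (Theorem 3). In particular, the exponent $2/3$ is necessary, even though the benchmark is parametric.

Section 2 defines the benchmark, Section 3 describes the estimator, and Section 4 states the results. Full proofs are in Appendix A.

## 2 Prediction under an Unknown Mechanism

Let $X\in\mathbb R^d$ be the covariates and $Y\in\mathbb R$ the outcome. The mask $M\in\{0,1\}^d$ has $M_j=1$ when $X_j$ is missing. Subscripts $m$ and $\neg m$ select the missing and observed coordinates of a pattern $m$, and $|m|$ counts the missing ones.

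A learner sees $n$ independent copies of $(\tilde X,Y)$, where $\tilde X=(M,X_{\neg M})$. The risk of a predictor is $R(f)=\mathbb E(f(\tilde X)-Y)^2$.

**Condition 1 (Gaussian covariates).** $X\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ invertible, and $\mathbb E e^{Y^2/8}\le2$. The law of $(M,Y)$ given $X$ is otherwise arbitrary.

The mask may depend on missing values and on $Y$. After rescaling $Y$, the condition covers the linear-Gaussian process $Y=\theta^\top X+\alpha_M+\epsilon$ of Stempfle et al. We measure the amount of missingness by

$$s=\mathbb E|M|,\qquad H=\text{Shannon entropy of }M,\qquad h=1+s+H .$$

Subadditivity of entropy gives $H\le s\log(ed/s)$. Also, $H\le\log k$ if there are $k$ patterns. Throughout, $C$ and $c$ are positive universal constants that may change from line to line, and $\ell=\log(2n)$.

### 2.1 The Sharing Benchmark

For a mean $\mu'$ and a covariance $\Gamma\succ0$, define

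$$f_{\mu',\Gamma,\theta,\alpha}(\tilde x)=\theta_{\neg m}^\top x_{\neg m}+\theta_m^\top\big[\mu'_m+\Gamma_{m,\neg m}\Gamma_{\neg m,\neg m}^{-1}(x_{\neg m}-\mu'_{\neg m})\big]+\alpha_m .\tag{1}$$

At $(\mu',\Gamma)=(\mu,\Sigma)$, this is the model in Proposition 1 of Stempfle et al., with main coefficients $\theta$ and specializations $\Delta_{\neg m}=\Sigma_{\neg m,\neg m}^{-1}\Sigma_{\neg m,m}\theta_m$. Equivalently, it is linear regression after conditional-mean imputation by an oracle who knows the law of the complete covariates.

The intercepts $\alpha$ range over a known $q$-dimensional linear space $\mathcal A$ of functions of $m$. A common intercept has $q=1$, and additive effects of the missingness indicators have $q=d+1$. Our benchmark is

$$R_{\rm share}=\inf\{R(f_{\mu,\Sigma,\theta,\alpha}):\ \theta^\top\Sigma\theta\le1,\ \alpha\in\mathcal A\},$$

and the *regret* of an estimator $\hat f$ is $\mathbb ER(\hat f)-R_{\rm share}$.

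For linear-Gaussian data that are missing at random (MAR), model (1) with the true parameters is the Bayes predictor (Le Morvan et al., 2020b). Stempfle et al. state this for arbitrary masks. Their derivation conditions on the observed values but not on the mask, and the statement fails in that generality.

**Proposition 1.** *Let $X\sim\mathcal N(0,I_2)$ and $Y=X_2+\epsilon$ with independent $\epsilon\sim\mathcal N(0,1)$. Let $f$ be model (1) with the true parameters. For every $n$, every estimator $\hat f$ and every $\eta>0$, there is a mechanism under which $R(f)$ exceeds the Bayes risk by $1/\pi$ and $\mathbb ER(\hat f)\ge R(f)-\eta$.*

The Bayes risk is therefore out of reach, and no estimator can guarantee to beat the sharing model by a fixed margin.

## 3 Learning by Low-Rank Correction

The estimator first builds a reference covariance from incomplete covariates. It then uses the outcomes to learn a low-rank correction that all patterns share. If $n<16d$, it predicts zero. Otherwise, put $N=\lfloor n/4\rfloor$ and $n'=n-2N$.

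**Scoring a completion.** Let $V_m$ be the space of vectors supported on the missing coordinates of $m$. Take a random vector $u$ with $S=\mathbb Euu^\top\succ0$, together with a random mask $A$. For $1\le K\le d$, define

$$J_K(u)=\sup_B\ \mathbb E\max\{(w^\top u)^2:\ w\in BV_A,\ w^\top Sw\le1\}.\tag{2}$$

The supremum is over matrices $B=tS^{-1}+L$ with $t\in\mathbb R$ and $\operatorname{rank}L\le K$. Thus $J_K$ measures how large the standardized data can be in directions selected by the mask.

For an $N\times d$ matrix $U$ of rank $d$ with one mask per row, $J_K(U)$ denotes (2) for a uniformly chosen row. The *score* of $U$ is

$$\max_K\frac{J_K(U)}{1+K\beta},\qquad\beta=d\ell/N .$$

**Step 1: the reference covariance.** From the first $2N$ records, form $u_i=(x^{(2i-1)}-x^{(2i)})/\sqrt2$. This vector is known outside the union $A_i$ of the two masks. Among all matrices of rank $d$ that agree with the known entries, choose $\hat U$ with score within $1$ of the infimum. The choice can be made measurably because the score is semialgebraic. Set $\hat S=\hat U^\top\hat U/N$.

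**Step 2: candidate models.** Let $\mathcal W(\nu,\Psi)$ be the Wishart law, that is, the law of a sum of $\nu$ independent outer products of $\mathcal N(0,\Psi)$ vectors. Draw $K$ uniformly from $\{1,\dots,d\}$, and then draw

$$W\sim\mathcal W(\nu_K,I),\qquad \nu_K=\max\{2d+2,\lceil n/K\rceil\}.$$

Let $\mathcal F_{K,W}$ contain the models (1) with any $\mu'$ and $\theta$, any $\alpha\in\mathcal A$, and

$$\Gamma^{-1}=\hat S^{-1/2}(I+L)W(I+L)^\top\hat S^{-1/2},\tag{3}$$

where $\operatorname{rank}L\le K$ and $I+L$ is invertible. The overall scale of $\Gamma$ does not affect (1).

**Step 3: aggregation.** Number the remaining records $1,\dots,n'$ and give the test input the number $n'+1$. Put $b=8\sqrt\ell$, and let $\bar y_i$ be the outcomes clipped to $[-b,b]$.

Evaluate each model in $\mathcal F_{K,W}$ on these $n'+1$ inputs, clip to $[-b,b]$, and round down to a multiple of $b/n$. This gives a finite set $\mathcal G_{K,W}\subset\mathbb R^{n'+1}$. Let $\pi$ be the law of $(K,W,g)$, with $g$ uniform on $\mathcal G_{K,W}$. The prediction is

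$$\hat f(\tilde x)=\frac1{n'+1}\sum_{t=0}^{n'}\mathbb E_{\pi_t}g_{n'+1},\qquad d\pi_t\propto\exp\Big(-\frac1{8b^2}\sum_{i\le t}(g_i-\bar y_i)^2\Big)d\pi .$$

The estimator does not use $s$ or $H$.

**Why randomize the covariance?** Under informative missingness, the true covariance need not minimize the risk. A small covariance error can then increase the risk to first order. A Wishart perturbation leaves every prediction unchanged on average, so it costs only its variance, whatever the mechanism.

## 4 Optimality under Arbitrary Missingness

### 4.1 What Can Missingness Hide?

For positive definite $S$ and $S'$, let $\tau_1,\dots,\tau_d\in(-1,1)$ be the eigenvalues of $(S+S')^{-1}(S-S')$, ordered by decreasing absolute value. They are invariant under linear changes of coordinates. The two variances in the $j$th eigendirection have ratio $(1+\tau_j)/(1-\tau_j)$.

**Theorem 1.** *Let $X$ and $X'$ be Gaussian, with any means and invertible covariances $\Sigma$ and $\Sigma'$. Suppose that two arbitrary mechanisms, one applied to each, produce the same law of $\tilde X$. Then*

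$$\sum_{j=1}^d|\tau_j(\Sigma,\Sigma')|\le16(s+H).$$

In particular, at most $16(s+H)/\eta$ directions have $|\tau_j|>\eta$, even if every sample is incomplete. A term of order $s$ is necessary, since the variances of $s$ coordinates that are always missing are unrestricted. The proof is in Appendix A.3.

### 4.2 Attaining the Sharing Risk

**Theorem 2.** *Under Condition 1, the estimator of Section 3 satisfies, for every $n\ge1$,*

$$\mathbb ER(\hat f)-R_{\rm share}\le C\log^2(2n)\left[\min\Big\{\Big(\frac{dh}{n}\Big)^{2/3},\ \frac{d^2}{n}\Big\}+\frac qn\right].$$

*Proof sketch.* A sample version of Theorem 1 compares $\hat S$ with the covariance of the unseen complete sample. After a correction of rank $K$, their squared relative Frobenius distance is $O(h^2/K)$. Ignoring logarithms, learning the correction costs $Kd/n$, and so does the Wishart variance. Moving the Wishart prior across the remaining distance costs $h^2/K^2$. Balancing these terms gives the rate. Appendices A.4–A.6 contain the proof.

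### 4.3 Is the Exponent 2/3 Necessary?

Let $\mathcal P(d,s)$ be the set of laws with

- $X\sim\mathcal N(0,\Sigma)$ and $\Sigma\succ0$;
- $Y=\theta^\top X+\epsilon$, where $\theta^\top\Sigma\theta\le1$ and $\epsilon\sim\mathcal N(0,1)$ is independent of $(X,M)$;
- $\mathbb E|M|\le s$.

These laws satisfy Condition 1. Take $\mathcal A$ to be the constants.

**Theorem 3.** *Let $d\ge8$, $1\le s\le d$ and $n\ge1$, and put $r=\min\{1,(ds/n)^{2/3},d^2/n\}$. Then*

$$\frac{c\,r}{\log^3(nd)}\le\inf_{\hat f}\sup_{\mathcal P(d,s)}\big[\mathbb ER(\hat f)-R_{\rm share}\big]\le C\,r\log^3(nd).$$

*Proof sketch.* For the lower bound, we give $K$ pairs of covariates a weak dependence, of size about $s/K$, on the remaining variables. The mechanism erases just enough values to hide this dependence from the observed covariates. It also selects records so that the sharing model remains almost exactly Bayes-optimal. On the order of $Kd$ coefficients must then be learned from the outcomes alone. See Appendix A.7.

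Up to logarithms, there are three regimes.

| Sample size | Minimax regret |
|---|---|
| $n\le ds$ | $1$ |
| $ds\le n\le d^4/s^2$ | $(ds/n)^{2/3}$ |
| $n\ge d^4/s^2$ | $d^2/n$ |

### 4.4 Relationship to Pattern Submodels

Consider linear-Gaussian MAR data satisfying Condition 1, with $\theta^\top\Sigma\theta\le1$ and $\alpha\in\mathcal A$. Then $R_{\rm share}$ is the Bayes risk, so Theorem 2 bounds the usual excess risk.

The bound of Ayme et al. (2022) for separate submodels scales as $\sum_m\min\{\mathbb P(M=m),d/n\}$. For masks that are uniform over the sets of size $s$, it becomes small only when $n\gg d\binom ds$. Theorem 2 needs $\tilde O(ds+q)$ samples. Their result also covers Gaussian pattern mixtures, which Condition 1 does not.

Our lower bound uses informative mechanisms, so it does not rule out faster rates under MAR.

## 5 Related Work

*Prediction with missing values.* Le Morvan et al. (2020a) gave finite-sample bounds for linear prediction that scale with $2^d$, and Ayme et al. (2022) made such bounds adaptive to the pattern distribution. NeuMiss networks (Le Morvan et al., 2020b) share parameters by approximating the matrix inverses in (1). They are motivated by formulas for the Bayes predictor under MAR and Gaussian self-masking. The setting and benchmark studied here come from Stempfle et al. (2022). We do not analyze their $\ell_1$-penalized estimator.

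*Estimation under informative missingness.* Liu et al. (2021) study mean estimation when an adversary alters individual coordinates. Diakonikolas et al. (2025) determine the irreducible error in regression coefficients for isotropic Gaussian covariates. Ma et al. (2024) and Verchand et al. (2026) let a fraction of the samples be masked informatively. In that model, Caramanis et al. (2026) show that accurate estimation of regression coefficients can require superpolynomially many samples when the Gaussian covariance is unknown.

These works concern parameters, whereas our guarantee concerns prediction and allows every sample to be masked informatively. Hiding a small shift by erasing coordinates, the first stage of our lower bound, is an idea from this literature.

*Techniques.* Choosing a regular data set that is consistent with the observations follows the resilience approach to robust estimation (Steinhardt et al., 2018). Bounding selection bias by entropy follows Russo and Zou (2016). Step 3 is the progressive mixture rule (Yang, 2000; Catoni, 2004) with an exchangeable prior (Catoni, 2007). We count predictions as in Goldberg and Jerrum (1995). To our knowledge, the covariance comparison in Lemma 1 and the resulting minimax rate are new.

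## 6 Conclusion

For Gaussian covariates, about $ds$ samples suffice to predict as well as the oracle sharing model under any missingness mechanism. The mechanism can hide a large covariance change in only a few directions, and the outcomes can correct those directions. The worst-case cost of doing so is given by Theorem 3. We have not shown that the rate can be attained in polynomial time, and we leave the exact logarithmic factors and non-Gaussian covariates open.

## References

- Ayme, Boyer, Dieuleveut and Scornet (2022). Minimax rate of consistency for linear models with missing values. arXiv:2202.01463.
- Caramanis, Kalavasis and Kouridakis (2026). Statistical obstructions and algorithms in learning with partial missingness. arXiv:2612.36050.
- Catoni (2004). *Statistical Learning Theory and Stochastic Optimization*. Springer.
- Catoni (2007). *PAC-Bayesian Supervised Classification*. IMS.
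- Davidson and Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
- Diakonikolas, Diakonikolas, Kane, Lee and Pittas (2025). Linear regression under missing or corrupted coordinates. arXiv:2509.19242.
- Fletcher Mercaldo and Blume (2020). Missing data and prediction: the pattern submodel. *Biostatistics*.
- Goldberg and Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.
- Le Morvan, Prost, Josse, Scornet and Varoquaux (2020a). Linear predictor on linearly-generated data with missing values: non consistency and solutions. arXiv:2002.00658.
- Le Morvan, Josse, Moreau, Scornet and Varoquaux (2020b). NeuMiss networks: differentiable programming for supervised learning with missing values. arXiv:2007.01627.
- Liu, Park, Rekatsinas and Tzamos (2021). On robust mean estimation under coordinate-level corruption. arXiv:2002.04137.
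- Ma, Verchand, Berrett, Wang and Samworth (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.
- Muirhead (1982). *Aspects of Multivariate Statistical Theory*. Wiley.
- Russo and Zou (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- Steinhardt, Charikar and Valiant (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*.
- Stempfle, Panahi and Johansson (2022). Sharing pattern submodels for prediction with missing values. arXiv:2206.11161.
- Verchand, Pensia, Haque and Kuditipudi (2026). High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.
- Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*.
- Yang (2000). Mixing strategies for density estimation. *Annals of Statistics*.

## A Technical appendix

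### A.1 Standard facts

**(F1)** Any $Q$ polynomials of degree at most $D$ in $p$ real variables take at most $(8eDQ)^p$ sign vectors in $\{-,0,+\}^Q$ (Warren, 1968; Goldberg and Jerrum, 1995).

**(F2)** Let $W\sim\mathcal W(\nu,\Psi)$ with $\nu\ge d+2$. Split the coordinates into blocks $1$ and $2$, the first of size $d_1$, and write $\Psi_{2|1}=\Psi_{22}-\Psi_{21}\Psi_{11}^{-1}\Psi_{12}$. Then (Muirhead, 1982, Section 3.2):

- Given $W_{11}$, the variable $x^\top W_{11}^{-1}W_{12}y$ has mean $x^\top\Psi_{11}^{-1}\Psi_{12}y$ and variance $(x^\top W_{11}^{-1}x)(y^\top\Psi_{2|1}y)$.
- $\mathbb EW_{11}^{-1}=\Psi_{11}^{-1}/(\nu-d_1-1)$.
- $W_{2|1}$ is independent of $W_{11}$ and has mean $(\nu-d_1)\Psi_{2|1}$.

**(F3)** For $N\ge d$, the least singular value of an $N\times d$ standard Gaussian matrix has mean at least $\sqrt N-\sqrt d$ (Davidson and Szarek, 2001).

We also use $\mathbb Ee^{\chi^2_r/4}=2^{r/2}$.

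### A.2 Proof of Proposition 1

Partition $\mathbb R$ into $T$ cells of equal Gaussian probability, and let $\sigma:\mathbb R\to\{\pm1\}$ be constant on each cell. Always observe $X_1$, and erase $X_2$ exactly when $\sigma(X_1)X_2>0$.

Given $X_1$, erasure has probability $1/2$ for either sign. After erasure, $f$ predicts $0$ and the Bayes predictor is $\sigma(X_1)\sqrt{2/\pi}$. Otherwise they agree, so their risks differ by $1/\pi$.

Now choose the signs independently and uniformly. With probability at least $1-n/T$, the cell of the test point contains no training point. Given this event and erasure, its sign is uniform and independent of everything the learner sees. The average excess of $\hat f$ over the Bayes risk is therefore at least $(1-n/T)/\pi$. Some $\sigma$ gives at least this excess. Take $T\ge n/\eta$. ∎

### A.3 Comparing two completions

**Lemma 1.** *Let $(u,u',A)$ be random with $u-u'\in V_A$. Suppose that $S=\mathbb Euu^\top$ and $S'=\mathbb Eu'u'^\top$ are invertible. Put $\tau_j=\tau_j(S,S')$ and $a_r=J_r(u)+J_r(u')$.*

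*(a) For every $r\le d$, $\sum_{j\le r}|\tau_j|\le a_r$.*

*(b) Suppose that $a_r\le a(1+r\beta)$ for all $r\le d$, that $K<d$, and that $\gamma:=a(1/K+\beta\log(ed))\le1/8$. Then $|\tau_K|\le\gamma$ and $\sum_{j>K}\tau_j^2\le5K\gamma^2$.*

*Proof.* Choose $F$ with $FSF^\top=I+\operatorname{diag}\tau$ and $FS'F^\top=I-\operatorname{diag}\tau$. Put $y=Fu$, $y'=Fu'$, $\delta=y-y'$ and $D_j=\mathbb E\delta_j^2$. Expanding squares gives

$$\mathbb E\delta_jy_j=\tau_j+D_j/2,\qquad\mathbb E\delta_jy'_j=\tau_j-D_j/2 .$$

For $e\in\mathbb R^d$, let $B=F^\top\operatorname{diag}(e)F$ and $w=B(u-u')\in BV_A$. Then $w^\top u=\sum_je_j\delta_jy_j$ and $w^\top Sw=\sum_je_j^2(1+\tau_j)\delta_j^2$. If $B$ is allowed in the supremum defining $J_r(u)$, Cauchy–Schwarz gives

$$\Big|\sum_je_j(\tau_j+D_j/2)\Big|\le\Big(J_r(u)\sum_je_j^2(1+\tau_j)D_j\Big)^{1/2}.\tag{4}$$

Likewise, if $B$ is allowed for $J_r(u')$,

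$$\Big|\sum_je_j(\tau_j-D_j/2)\Big|\le\Big(J_r(u')\sum_je_j^2(1-\tau_j)D_j\Big)^{1/2}.\tag{5}$$

*Part (a).* Let $\mathcal I$ be a set of $r$ indices, and put $D_{\mathcal I}=\sum_{j\in\mathcal I}D_j$. Suppose $e$ is supported on $\mathcal I$ with entries in $[-1,1]$. Then (4) and (5) both apply, and their right sides sum to at most $\sqrt{2a_rD_{\mathcal I}}$.

Taking $e_j=1$ on $\mathcal I$ and subtracting gives $D_{\mathcal I}\le2a_r$. Taking $e_j=\operatorname{sign}\tau_j$ on $\mathcal I$ and adding gives

$$\sum_{j\in\mathcal I}|\tau_j|\le\sqrt{a_rD_{\mathcal I}/2}\le a_r .\tag{6}$$

*Part (b).* Since $a_K\le K\gamma$, part (a) gives $|\tau_K|\le\gamma$. Put $D=\sum_{j>K}D_j$ and $\Phi=\sum_{j>K}\tau_j^2$.

Apply (6) to $\{K+1,\dots,K+r\}$ to get $\tau_{K+r}^2\le a_rD/(2r^2)$. Use this bound for $r>K$, and use $\tau_{K+r}^2\le\gamma^2$ for $r\le K$. Then

$$\Phi\le K\gamma^2+\frac D2\sum_{r=K+1}^d\frac{a(1+r\beta)}{r^2}\le K\gamma^2+\frac{\gamma D}2 .\tag{7}$$

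To bound $D$, take $e_j=\mathbf 1\{j>K\}/(1+\tau_j)$ in (4). The matrix $B$ then differs from $S^{-1}$ by a matrix of rank $K$, so it is allowed for $J_K(u)$. Similarly, take $e_j=\mathbf 1\{j>K\}/(1-\tau_j)$ in (5). Subtracting the two sums yields

$$D-3\Phi\le\sum_{j>K}\frac{D_j-2\tau_j^2}{1-\tau_j^2}\le2\sqrt{a_KD}\le\frac D2+2K\gamma .$$

Hence $D/2\le2K\gamma+3\Phi$. By (7), $\Phi\le3K\gamma^2+3\Phi/8$, which proves the claim. ∎

*Proof of Theorem 1.* Couple the two models so that they have the same $\tilde X$. Take two independent copies of this coupling. Let $u$ and $u'$ be the differences between the copies of $X$ and of $X'$, divided by $\sqrt2$, and let $A$ be the union of the two masks.

Then $u\sim\mathcal N(0,\Sigma)$, $u'\sim\mathcal N(0,\Sigma')$ and $u-u'\in V_A$. Moreover, $\mathbb E|A|\le2s$, and $A$ has entropy at most $2H$.

Fix $B$. Let $\Pi_m$ be the orthogonal projection onto $\Sigma^{1/2}BV_m$, and let $z=\Sigma^{-1/2}u$. The maximum in (2) equals $\|\Pi_Az\|^2$. Writing $p$ for the mass function of $A$, we have

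$$\mathbb E\Big[p(A)2^{-|A|/2}e^{\|\Pi_Az\|^2/4}\Big]\le\sum_mp(m)2^{-|m|/2}\,\mathbb Ee^{\|\Pi_mz\|^2/4}\le1 .$$

Jensen's inequality gives $\mathbb E\|\Pi_Az\|^2\le4s\log2+8H$. Thus $J_d(u)\le8(s+H)$, and the same holds for $u'$. Apply Lemma 1(a) with $r=d$. ∎

### A.4 The true sample has a small score

Assume $n\ge16d$. Let $U$ be the matrix whose rows are the complete vectors $u_i$ from Step 1, and put $S=U^\top U/N$. Whatever the mechanism, these rows are independent $\mathcal N(0,\Sigma)$ vectors.

**Lemma 2.** *With probability at least $1-Cd/n$, the score of $U$ is at most $Ch$.*

*Proof.* Put $z_i=S^{-1/2}u_i$. These are the rows of $\sqrt N\,O$, where $O=U(U^\top U)^{-1/2}$. By invariance under left rotations, $O$ is uniform among matrices with orthonormal columns and is independent of $S$.

*Fixed projections.* Let $\Pi_i$ be orthogonal projections of ranks $r_i$ that depend only on $S$. For a matrix $G$ with rows $G_i$, define the convex function

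$$\varphi(G)=\exp\Big(\tfrac14\sum_i\|\Pi_iG_i\|^2\Big).$$

A standard Gaussian matrix $G$ has the law of $OP$, where $P$ is independent of $O$ and distributed as $(G^\top G)^{1/2}$. By symmetry and (F3), $\mathbb EP=\zeta I$ with $\zeta\ge\sqrt N-\sqrt d\ge\sqrt N/2$. Jensen's inequality therefore gives

$$\mathbb E\Big[\exp\Big(\tfrac1{16}\sum_i\|\Pi_iz_i\|^2\Big)\,\Big|\,S\Big]\le\mathbb E[\varphi(\zeta O)\mid S]\le2^{\sum_ir_i/2}.\tag{8}$$

*Reduction to finitely many $B$.* Fix $S$, $K$ and a deterministic mask sequence $\mathbf m=(m_1,\dots,m_N)$. Write $B=tS^{-1}+L_1L_2^\top$ with $L_1,L_2\in\mathbb R^{d\times K}$. Let $E_i$ consist of the columns of $S^{1/2}B$ indexed by the missing coordinates of $m_i$. For $\lambda>0$, set

$$\Pi_i^\lambda=E_i(E_i^\top E_i+\lambda I)^{-1}E_i^\top .$$

As $\lambda\downarrow0$, this matrix increases to the projection $\Pi_i$ onto $S^{1/2}BV_{m_i}$. So, for the masks $\mathbf m$,

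$$J_K(U)=\sup_{B,\lambda}\frac1N\sum_iz_i^\top\Pi_i^\lambda z_i .$$

Each entry of $\Pi_i^\lambda$ lies in $[-1,1]$. It is a ratio of polynomials of degree at most $4d$ in $2Kd+2$ parameters, with a positive denominator. Compare all these entries with the multiples of $d^{-2}$ in $[-1,1]$. By (F1), this divides the parameters into at most $e^{C_1Kd\ell}$ classes, for a universal $C_1$.

Within a class, each $\Pi_i^\lambda$ varies by at most $1/d$ in operator norm. Also, $N^{-1}\sum_i\|z_i\|^2=d$. Choosing one representative per class, we obtain

$$J_K(U)\le1+\max_{\text{representatives}}\frac1N\sum_i\|\Pi_iz_i\|^2 .$$

The representatives depend only on $(S,K,\mathbf m)$.

*Union over masks.* Let $p$ be the mass function of $A_1$. Put

$$\bar p(m)=\tfrac12\big(p(m)+2^{-d}\big),\qquad\psi(m)=|m|+\log(1/\bar p(m)).$$

By (8), for each $\mathbf m$, $K$ and representative, the event

$$\sum_i\|\Pi_iz_i\|^2>16\Big(\sum_i\psi(m_i)+C_1Kd\ell+2N\Big)$$

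has conditional probability at most $e^{-C_1Kd\ell-2N}\prod_i\bar p(m_i)$. Summing over all choices gives at most $de^{-2N}$. Outside this event, the bound holds for every mask sequence, including the realized one. Hence, for all $K$,

$$J_K(U)\le C\Big(1+K\beta+\frac1N\sum_i\psi(A_i)\Big).$$

Finally, the $A_i$ are independent, $0\le\psi\le3d$, and $\mathbb E\psi(A_i)\le2s+2H+\log2\le2h$. By Chebyshev's inequality, the last average exceeds $4h$ with probability at most $2d/N$. ∎

### A.5 Wishart perturbations are unbiased

Fix $\mu,\theta,\alpha$ and write $f_\Gamma=f_{\mu,\Gamma,\theta,\alpha}$. Define

$$v_\Gamma(\tilde x)=\big(\theta_m^\top\Gamma_{m|\neg m}\theta_m\big)\,(x_{\neg m}-\mu_{\neg m})^\top\Gamma_{\neg m,\neg m}^{-1}(x_{\neg m}-\mu_{\neg m}).$$

**Lemma 3.** *Let $\nu\ge2d+2$. Suppose that either $\nu\Gamma'\sim\mathcal W(\nu,\Gamma)$ or $\Gamma'^{-1}\sim\mathcal W(\nu,\Gamma^{-1})$. Then, for every fixed $\tilde x$,*

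$$\mathbb Ef_{\Gamma'}(\tilde x)=f_\Gamma(\tilde x),\qquad\operatorname{Var}f_{\Gamma'}(\tilde x)\le2v_\Gamma(\tilde x)/\nu .$$

*In the first case, also $\mathbb Ev_{\Gamma'}(\tilde x)\le2v_\Gamma(\tilde x)$.*

*Proof.* The claims are trivial if all coordinates or none are missing.

In the first case, apply (F2) with block $1$ equal to the observed coordinates. The variance is $v_\Gamma/(\nu-d_1-1)$, and $\mathbb Ev_{\Gamma'}=v_\Gamma(\nu-d_1)/(\nu-d_1-1)$.

In the second case, put $\Lambda=\Gamma^{-1}$. Block inversion gives

$$\Gamma_{m,\neg m}\Gamma_{\neg m,\neg m}^{-1}=-\Lambda_{m,m}^{-1}\Lambda_{m,\neg m},\qquad\Lambda_{m,m}^{-1}=\Gamma_{m|\neg m},\qquad\Lambda_{\neg m|m}=\Gamma_{\neg m,\neg m}^{-1}.\tag{9}$$

Apply (F2) with block $1$ equal to the missing coordinates. The variance is again $v_\Gamma/(\nu-d_1-1)$. In both cases, $\nu-d_1-1\ge\nu/2$. ∎

If $\theta^\top\Sigma\theta\le1$, then $v_\Sigma(\tilde X)\le(X-\mu)^\top\Sigma^{-1}(X-\mu)$ for every value of the mask. Thus $\mathbb Ev_\Sigma(\tilde X)\le d$. Since $NS\sim\mathcal W(N,\Sigma)$ is independent of the test record, Lemma 3 gives

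$$\mathbb ER(f_S)\le R(f_\Sigma)+2d/N,\qquad\mathbb Ev_S(\tilde X)\le2d .\tag{10}$$

### A.6 Proof of Theorem 2

Condition 1 gives $\mathbb EY^2\le6$, which settles the case $n<16d$. Assume $n\ge16d$. Fix $\alpha\in\mathcal A$ and $\theta$ with $\theta^\top\Sigma\theta\le1$. Let $\mathbb E_1$ denote expectation given the complete versions of the first $2N$ records.

*Counting predictions.* Write $L=L_1L_2^\top$ in (3). By (9), each prediction in $\mathcal F_{K,W}$ is a ratio of polynomials of degree $O(d)$ in $2Kd+2d+q$ parameters, with a positive denominator. Hence (F1) gives

$$\log|\mathcal G_{K,W}|\le C(Kd+q)\ell .$$

*Aggregation.* For $|y|\le b$, the function $x\mapsto e^{-(x-y)^2/(8b^2)}$ is concave on $[-b,b]$. Apply Jensen's inequality at each $t$ and telescope. For every law $\pi'$, this gives

$$\sum_{t=0}^{n'}(\mathbb E_{\pi_t}g_{t+1}-\bar y_{t+1})^2\le-8b^2\log\mathbb E_\pi e^{-\|g-\bar y\|^2/(8b^2)}\le\mathbb E_{\pi'}\|g-\bar y\|^2+8b^2\,\mathrm{KL}(\pi'\|\pi).\tag{11}$$

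Permuting the inputs permutes the coordinates of $g$ under $\pi$. Exchanging the test record with record $t+1$ therefore shows that the $t$th term on the left has the same expectation as $(\mathbb E_{\pi_t}g_{n'+1}-\bar y_{n'+1})^2$. By convexity, $\mathbb E_1(\hat f(\tilde X)-\bar Y)^2$ is at most the expectation of the right side of (11), divided by $n'+1$.

Clipping is $1$-Lipschitz, and rounding changes each loss by at most $4b^2/n$. Also,

$$\mathbb E(Y-\bar Y)^2\le32e^{-b^2/16}=2n^{-4}.$$

Passing between clipped and original losses thus costs at most $C\ell/n$.

*Choice of $\pi'$.* Suppose that $\Psi\succ0$ and $L$, of rank at most $K$, are determined by the first $2N$ complete records and satisfy

$$S^{-1}=\hat S^{-1/2}(I+L)\Psi(I+L)^\top\hat S^{-1/2}.\tag{12}$$

Let $\pi'$ fix this $K$, draw $W\sim\mathcal W(\nu_K,\Psi)$, and take the vector $g$ given by the parameters $(L,\mu,\theta,\alpha)$. Under $\pi'$, the matrix (3) has law $\mathcal W(\nu_K,S^{-1})$.

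By data processing, the divergence of $\mathcal W(\nu_K,\Psi)$ from $\mathcal W(\nu_K,I)$ is at most $\nu_K\kappa(\Psi)$, where

$$\kappa(\Psi)=\tfrac12(\operatorname{tr}\Psi-\log\det\Psi-d).$$

So $\mathrm{KL}(\pi'\|\pi)\le\log d+\nu_K\kappa(\Psi)+C(Kd+q)\ell$. Lemma 3 and $\nu_K\ge n/K$ now yield

$$\mathbb E_1R(\hat f)\le R(f_S)+\frac{2K}n\mathbb E_1v_S(\tilde X)+\frac{C\ell}n\big[\nu_K\kappa(\Psi)+(Kd+q)\ell\big].\tag{13}$$

We may instead take $K=1$, draw $W$ from its prior, and set $g=0$. This always gives

$$\mathbb E_1R(\hat f)\le6+C\ell^2(d+q)/n .\tag{14}$$

*The rate $d^2/n$.* For $K=d$, equation (12) can be solved with $\Psi=I$. By (10) and (13),

$$\mathbb ER(\hat f)\le R(f_\Sigma)+C\ell^2(d^2+q)/n .$$

*The rate $(dh/n)^{2/3}$.* Put $\eta=(dh/n)^{1/3}$, so that $d/n\le\eta^2$. Let $c_0$ be a small universal constant. If $\ell\eta>c_0$, then (14) proves the bound.

Otherwise, take $K=\lceil h/\eta\rceil$, for which $Kd/n\le2\eta^2$. If $K\ge d$, the bound follows from the rate $d^2/n$. So assume $K<d$.

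On the event of Lemma 2, both $U$ and $\hat U$ have score at most $Ch$, because $U$ is an admissible completion. Apply Lemma 1(b) to a uniformly chosen row of $(U,\hat U)$, with $a=Ch$. For small $c_0$,

$$\gamma\le C(\eta+\eta^3\ell^2)\le C\eta\le1/8 .$$

The matrix $\hat S^{1/2}S^{-1}\hat S^{1/2}$ has eigenvalues $\lambda_j=(1-\tau_j)/(1+\tau_j)$, with orthonormal eigenvectors $w_j$. Equation (12) holds with

$$L=\sum_{j\le K}(\sqrt{\lambda_j}-1)w_jw_j^\top,\qquad\Psi=I+\sum_{j>K}(\lambda_j-1)w_jw_j^\top .$$

Since $\lambda_j-1-\log\lambda_j\le\lambda_j+\lambda_j^{-1}-2=4\tau_j^2/(1-\tau_j^2)$, Lemma 1(b) gives $\kappa(\Psi)\le CK\eta^2$. Moreover, $n/K\ge d/(2\eta^2)\ge2d+2$, so $\nu_K\le2n/K$. Hence $\nu_K\kappa(\Psi)\le Cn\eta^2$.

Use (13) on the event of Lemma 2, and use (14) on its complement, which has probability at most $Cd/n$. Both $R(f_S)$ and $v_S$ are nonnegative, so their expectations over the event are bounded by (10). Therefore

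$$\mathbb ER(\hat f)\le R(f_\Sigma)+C\ell^2(\eta^2+q/n).$$

Take the infimum over $\theta$ and $\alpha$. ∎

### A.7 Proof of Theorem 3

On $\mathcal P(d,s)$ we have $h\le3s\log(ed)$. The upper bound follows by using either Theorem 2 or the zero predictor. We prove the lower bound, with notation local to this subsection.

**Parameters.** Let $x$ be the median of $s$, $(s^2n/d)^{1/3}$ and $d$. For a large universal constant $C_0$, set

$$K=\lceil x/8\rceil,\qquad p=d-2K-1,\qquad\rho=\frac s{32K},\qquad L=C_0\log(nd),$$

$$\eta^2=\min\Big\{\frac{\rho^2}{9L^3},\ \frac{pK}{12n}\Big\}.$$

Then $K\le d/4$, $p\ge d/4$ and $\rho\le1/4$. Checking the three possible values of $x$ gives

$$\eta^2\ge cL^{-3}\min\{s^2/x^2,\ dx/n\}\ge cL^{-3}r .$$

It therefore suffices to prove that the regret is at least $c\eta^2$.

Call a quantity *negligible* if it is at most $(ndL)^Ce^{-L/C}$, with $C$ independent of $C_0$. Since $r\ge1/n$, a large $C_0$ makes negligible quantities smaller than any prescribed constant times $\eta^2$.

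**Covariates.** Let $Z\in\mathbb R^p$, $G_0$ and $G_j^\pm$, for $j\le K$, be independent standard Gaussians. For $\omega\in\{\pm\eta/\sqrt p\}^{K\times p}$, put $a=\omega Z$, so that $a_j\sim\mathcal N(0,\eta^2)$. The $d$ covariates are

$$Z,\qquad X_j^\pm=G_j^\pm\pm a_j,\qquad X_0=G_0+s^{-1/2}\sum_j(X_j^++X_j^-).$$

Their covariance $\Sigma_\omega$ is invertible. Define $\theta$ by $\theta^\top X=G_0$, and let $f_\omega$ be model (1) with the true parameters. We also use $\omega=0$ as a reference.

We give the learner $G_0$ in place of $Y$. This can only help, since it can simulate $Y$. Also, $R(f)=1+\mathbb E(f-G_0)^2$.

Let $m$ be a mask that erases only variables $X_j^\pm$. Put $\xi_j=m_j^+-m_j^-$ and $w=1+|m|/s$. Gaussian conditioning gives

$$f_\omega=f_0-\frac{\xi^\top a}{\sqrt s\,w},\qquad f_0=\frac1w\Big(X_0-s^{-1/2}\sum_{\text{observed}}X_j^\pm\Big),\tag{15}$$

with residual variance $\sigma_m^2=|m|/(sw)\le1$. For $m\ne0$, define

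$$g=\frac{G_0-f_0}{\sigma_m},\qquad t_\omega=\frac{(f_\omega-f_0)\,g}{\sigma_m}=-\frac{g\,\xi^\top a}{\sqrt{|m|\,w}} .$$

Set $t_\omega=0$ for $m=0$. Let $\bar t_\omega$ be $t_\omega$ clipped to $[-\rho,\rho]$.

**Mechanism.** Put $\Lambda_j=\exp(a_j(X_j^+-X_j^-)-a_j^2)$. Given $X$, generate the mask in three stages with independent coins.

1. Retain pair $j$ with probability $\min\{1,(1-\rho)/\Lambda_j\}$. Otherwise, erase both members.
2. In each retained pair, erase one uniformly chosen member with probability $\rho$. Call the resulting mask $m$.
3. Keep $m$ with probability $(1-\rho)(1+\bar t_\omega)$. Otherwise, erase every covariate except $Z$. We call such a record *blank*.

Let $P_\omega$ be the resulting law of $(\tilde X,G_0)$.

Define an auxiliary law $Q_\omega$ by making two changes: draw $X$ from $\mathcal N(0,\Sigma_0)$, and retain each pair in stage 1 with probability $1-\rho$. Stage 3 still uses $\bar t_\omega$. In this auxiliary experiment, before stage 3, the mask $m$ is independent of $X$. Given the observed covariates and $m\ne0$, the variable $g$ is then standard normal.

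**$P_\omega$ is close to $Q_\omega$.** In both experiments, the record is the same function of $Z$, $G_0$, the pair sums, the coins of stages 2 and 3, and the pair differences as censored by stage 1. All of these except the censored differences have the same joint law in the two experiments.

Given those variables, the censored differences are independent. Relative to $\mathcal N(0,2)$, a retained difference has density $\min\{\Lambda_j,1-\rho\}$ in the first experiment and $1-\rho$ in the second. These densities agree when $|a_j|\le\eta\sqrt L$ and $|X_j^+-X_j^-|\le\sqrt{2L}$, because then

$$\log\Lambda_j\ge-3\eta L\ge-\rho\ge\log(1-\rho).$$

Gaussian tail bounds give $\mathrm{TV}(P_\omega,Q_\omega)\le4Ke^{-L/2}$, which is negligible.

**The law $Q_\omega$.** Swap the two members of every pair, together with their mask entries. This preserves the auxiliary experiment before stage 3, fixes $(Z,G_0)$, and changes the sign of $\bar t_\omega$. So $\bar t_\omega$ has mean zero given $(Z,G_0)$. It follows that blank records have probability $\rho$ and the same law under every $Q_\omega$. On these records, $f_\omega=0$ and the conditional mean of $G_0$ is $0$.

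Setting $t_\omega=0$ on blank records, we conclude that

$$dQ_\omega/dQ_0=1+\bar t_\omega .\tag{16}$$

Under $Q_\omega$, the mean number of missing values is at most $3\rho K+\rho(2K+1)\le3s/16$. Under $P_\omega$, it differs from this mean by a negligible amount. Our construction therefore belongs to $\mathcal P(d,s)$.

Since $\bar t_\omega$ is odd in $g$, the law of $\tilde X$ under $Q_\omega$ does not depend on $\omega$. Let $\|\cdot\|$ be its $L^2$ norm, and put $f_\omega^Q=\mathbb E_{Q_\omega}[G_0\mid\tilde X]$. On records that are not blank and have $m\neq0$, equation (16) gives

$$f_\omega^Q=f_0+\sigma_m\mathbb E_{Q_0}[g\bar t_\omega\mid\tilde X].$$

The same formula with $t_\omega$ in place of $\bar t_\omega$ gives $f_\omega$. On all other records, $f^Q_\omega=f_\omega$. Hence

$$\|f_\omega^Q-f_\omega\|^2\le\mathbb E_{Q_0}(t_\omega-\bar t_\omega)^2.\tag{17}$$

Given $Z$ and the number of erasures in each pair, the nonzero $\xi_j$ are independent signs. By Gaussian tail bounds and Hoeffding's inequality, the following hold outside an event of $Q_0$-probability at most $6Ke^{-L/2}$:

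$$\max_j|a_j|\le\eta\sqrt L,\qquad|\xi^\top a|\le\eta L\sqrt{|m|},\qquad|g|\le\sqrt L .$$

They imply $|t_\omega|\le\eta L^{3/2}\le\rho$. Also, $\mathbb E_{Q_0}t_\omega^4\le3\,\mathbb E(\sum_ja_j^2)^2\le9K^2$. By Cauchy–Schwarz, (17) is negligible.

**Learning under $Q_\omega$.** By (15), $f_\omega=f_0+\sum_{j,k}\omega_{jk}\phi_{jk}$. Here $\phi_{jk}=-\xi_jZ_k/(\sqrt s\,w)$ on records that are not blank, and $\phi_{jk}=0$ otherwise. These functions are orthogonal.

Given $\xi_j\ne0$, the mean of $w$ is at most $1+(1+3\rho K)/s\le2.1$. Jensen's inequality yields

$$\|\phi_{jk}\|^2\ge\frac{(1-\rho)^2\rho}{5s}\ge\frac cK .$$

Suppose that $\omega$ and $\omega'$ differ only in entry $(j,k)$. Symmetry and $\sum_j\xi_j^2\le|m|$ give $\mathbb E[\xi_j^2/|m|]\le1/K$, with $0/0=0$. By (16), bounding the KL divergence by the $\chi^2$ divergence,

$$\mathrm{KL}(Q_\omega\|Q_{\omega'})\le\frac{\mathbb E_{Q_0}(t_\omega-t_{\omega'})^2}{1-\rho}\le\frac{16\eta^2}{3pK}\le\frac1{2n}.$$

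By Pinsker's inequality, the corresponding laws of $n$ records are within total variation $1/2$. We now use Assouad's argument. For uniform $\omega$, any estimate of the sign of $\omega_{jk}$ is wrong with probability at least $1/4$. Apply this to the coefficients of the projection of $\bar f-f_0$ onto the $\phi_{jk}$, where $\bar f$ is any bounded estimator. Bessel's inequality gives

$$\operatorname*{avg}_\omega\ \mathbb E_{Q_\omega^n}\|\bar f-f_\omega\|^2\ge\frac cK\cdot Kp\cdot\frac{\eta^2}{4p}\ge c\eta^2.\tag{18}$$

**Returning to $P_\omega$.** Given any estimator $\hat f$, let $\bar f$ and $\bar G_0$ be $\hat f$ and $G_0$ clipped to $[-\sqrt L,\sqrt L]$. Then $(\hat f-G_0)^2\ge(\bar f-\bar G_0)^2$, and the latter is at most $4L$. Replacing $P_\omega$ by $Q_\omega$ for all $n+1$ records changes its expectation negligibly. So does replacing $\bar G_0$ by $G_0$, which is standard normal under both laws.

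Next, for every fixed pattern, $f_\omega-G_0$ is a linear form in $X$ with variance at most $1$ under $\Sigma_\omega$. Thus $(f_\omega-G_0)^2\le X^\top\Sigma_\omega^{-1}X$, and $\mathbb E_{P_\omega}(f_\omega-G_0)^4\le3d^2$. A maximal coupling and Cauchy–Schwarz show that $\mathbb E_{P_\omega}(f_\omega-G_0)^2$ exceeds its value under $Q_\omega$ by at most a negligible amount.

Up to negligible terms, $\mathbb ER(\hat f)-R(f_\omega)$ under $P_\omega$ is therefore at least

$$\mathbb E_{Q_\omega^n}\|\bar f-f_\omega^Q\|^2-\|f_\omega-f_\omega^Q\|^2\ \ge\ \tfrac12\,\mathbb E_{Q_\omega^n}\|\bar f-f_\omega\|^2-2\|f_\omega-f_\omega^Q\|^2 .$$

By (17) and (18), this is at least $c\eta^2$ for some $\omega$. Since $R_{\rm share}\le R(f_\omega)$, the theorem follows. ∎
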